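\documentclass[11pt]{article}

\usepackage{fullpage,latexsym,amsmath,amssymb}

\newcommand{\bits}{\{0,1\}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cum}{\mathrm{cum}}
\newcommand{\err}{\mathrm{err}}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newenvironment{proof}
{\noindent {\bf Proof. }}
{\hfill $\Box$\par\medskip}

\begin{document}

\title{Doubly Exponential Bounds for Quantum Local Decoding\\
from Insertions and Deletions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
If an adversary may insert and delete a constant fraction of the bits of a
binary codeword, then local decoding with a constant number of classical
queries is impossible, however long the code is (Gupta~23).
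We show that it is possible with one {\em quantum\/} query.
For $n$-bit messages and a sufficiently small constant fraction of errors,
the optimal length of such a 1-query code is $2^{2^{\Theta(n)}}$.
Our main result is that the length remains doubly exponential for every
constant number $q$ of adaptive quantum queries: for constant error fraction
and constant advantage, it is at least $2^{2^{n^{\Omega(1/q)}}}$.
The proof uses insertions to turn the codeword into a short random access code.
We also show that the innermost exponent really does tend to~0 with $q$,
by constructing codes of length $2^{2^{n^{\tilde O(1/\sqrt q)}}}$ for each
constant $q$ and a small error fraction independent of $q$.
\end{abstract}

\section{Introduction}

A locally decodable code (LDC) protects an $n$-bit string $x$ against errors
while keeping each bit $x_i$ cheap to look up: a few queries to the damaged
$m$-bit codeword suffice~\cite{kt}. Usually the damage consists of flipped
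bits. Kerenidis and de Wolf~\cite{kw} asked what happens if the codeword stays
classical but may be queried in superposition. This gives {\em locally
quantum-decodable codes\/} (LQDCs). They showed that one quantum query can do
the work of two classical ones. Consequently 1-query LQDCs exist for all $n$,
although 1-query LDCs do not. They also showed that the optimal length of
these codes is $2^{\Theta(n)}$.

In their setting the gap between the two kinds of decoder closes as soon as
the classical one gets a second query. Is there a natural kind of damage
under which one quantum query suffices and {\em no\/} constant number of
classical queries does? We study this question for insertions and deletions:
\begin{quote}
In a {\em $(q,\delta,\eps)$-insdel LQDC}, any $x_i$ can be found with
probability $1/2+\eps$ by $q$ quantum queries to any string that is within
$\delta m$ insertions and deletions of the codeword.
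\end{quote}
The difficulty is that the decoder no longer knows which position of the
codeword it is reading. For instance, the Hadamard decoder needs two bits at
an exact distance from each other, and one deletion between them ruins the pair.

The classical version of these codes was introduced by Ostrovsky and
Paskin-Cherniavsky~\cite{op}, who achieved polynomial length with
$polylog(n)$ queries (see also~\cite{bbgkz}).
Blocki et al.~\cite{bcglzz} proved the lower bound $m\geq 2^{n^{\Omega(1/q)}}$
for constant $q$. Gupta~\cite{gupta} then proved that for constant
$q,\delta,\eps$ the message length $n$ is bounded by a constant, regardless
of $m$. So here there is no 2-query code for a quantum decoder to simulate.
Quantum {\em codewords\/} have been considered both for local
decoding~\cite{bw} and for insertions and deletions~\cite{lty}, but we know
of no earlier work on quantum queries to a classical codeword that has
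suffered such errors.

\subsection{Our results: One query}

We answer the above question positively, and determine the price:
\begin{quote}
There is a $(1,1/50,1/6)$-insdel LQDC of length $2^{10\cdot 2^n+1}$.
For all constant $\delta,\eps>0$, every $(1,\delta,\eps)$-insdel LQDC has
length $2^{2^{\Omega(n)}}$.
\end{quote}
The codewords are square waves whose periods have different orders of
magnitude. These strings are due to Bukh and Ma~\cite{bm}, and Guruswami,
Haeupler and Shahrasbi~\cite{ghs} analyzed them for list decoding by comparing
variances at different scales. Our observation is that a single quantum query
can measure the order of magnitude of the period, even after the corruption.
For the lower bound we randomly shift and rescale the codeword, as is done
classically in~\cite{bcglzz,gupta}. We show that what remains visible to one
quantum query is a random access code for $x$ with only about $\log\log m$ bits.

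\subsection{Our results: More queries}

For bit flips, a second quantum query already makes the length
subexponential~\cite{kw}. One might hope for a similar collapse here, with
early queries locating the data and later ones reading it.
Our main theorem rules this out:
\begin{quote}
For constant $\delta,\eps>0$, every $(q,\delta,\eps)$-insdel LQDC satisfies
$n\leq(q\log\log m)^{O(q)}$.
\end{quote}
This holds for adaptive decoders, and even if the adversary only inserts.

The classical lower bounds treat a decoder as a probability distribution on
tuples of positions, and analyze one tuple at a time. That is not available to
us, since a quantum decoder can combine very many correlations, each of them
tiny. Instead we bound the Fourier $\ell_1$-norm of all low-order moments of
the corrupted word simultaneously. From~\cite{bcglzz,gupta} we take the idea
of perturbing blocks of many sizes independently, and from~\cite{gupta} the
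idea of using a variance-type potential to decide where to spend errors.
The new part is an induction on the cumulant generating function, in the
style of a cluster expansion. In it a single potential pays both for the
errors and for the new correlations that the errors create.

Extra queries do help in the innermost exponent. For every constant $c>0$ we
construct a code of length at most $2^{2^{n^c}}$ with a constant number of
queries. Table~\ref{tab} gives an overview, with the new bounds in bold.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.7}
\begin{tabular}{|c|c|c|}
\hline
Queries & Classical decoder & Quantum decoder\\ \hline\hline
$q=1$ & impossible & {\boldmath $2^{2^{\Theta(n)}}$}\\ \hline
constant $q$ & impossible &
between {\boldmath $2^{2^{n^{\Omega(1/q)}}}$} and
{\boldmath $2^{2^{n^{\tilde O(1/\sqrt q)}}}$}\\ \hline
$q=polylog(n)$ & $poly(n)$ & $poly(n)$\\ \hline
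\end{tabular}
\caption{Length needed for local decoding from a small constant fraction
of insertions and deletions}\label{tab}
\end{table}

\section{Preliminaries}

Codewords are over $\{\pm1\}$ and their positions are numbered from~0.
Logarithms are binary, $H(\cdot)$ is the binary entropy function, and
$e(\theta)=e^{2\pi\sqrt{-1}\,\theta}$. We assume $m\geq4$ and
$0<\delta,\eps\leq1/2$.

\subsection{Quantum}

A query to $y\in\{\pm1\}^{m'}$ is the unitary map
$\ket{c}\ket{t}\mapsto y_t^c\ket{c}\ket{t}$, where $c\in\bits$.
An algorithm may do anything that is independent of $y$ between its queries.
By Beals et al.~\cite{bbcmw}, if it makes $q$ queries and outputs a bit $o$,
then $\E[(-1)^o]$ is a real multilinear polynomial in $y$ of degree at most $2q$.
By multilinearity this polynomial is bounded by~1 in absolute value on all of
$[-1,1]^{m'}$. Our lower bounds use nothing else about quantum algorithms.

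We write $\partial_g$ for the derivative in direction $g$.
The following is standard.

\begin{lemma}\label{lempolar}
Let $P$ be a real polynomial of degree at most $d$ with $|P|\leq1$ on
$[-1,1]^{m'}$. If all entries of $g_1,\ldots,g_k\in\C^{m'}$ have modulus at
most~1, then $|\partial_{g_1}\cdots\partial_{g_k}P(0)|\leq(6d^2)^k$.
\end{lemma}

\begin{proof}
For $u\in[-1,1]^{m'}$, applying Markov's polynomial inequality $k$ times to
$s\mapsto P(su)$ gives $|\partial_u^kP(0)|\leq d^{2k}$.
With uniformly random signs $s_j$ we have
$\partial_{g_1}\cdots\partial_{g_k}=
\frac1{k!}\E[s_1\cdots s_k\,\partial^k_{\sum_j s_jg_j}]$.
For real $g_j$ this gives the bound $d^{2k}k^k/k!\leq(3d^2)^k$.
Splitting into real and imaginary parts costs a factor $2^k$.
\end{proof}

\subsection{Codes}

\begin{definition}
$C:\bits^n\rightarrow\{\pm1\}^m$ is a {\em $(q,\delta,\eps)$-insdel LQDC} if
some quantum algorithm has the following property. For every $x$ and $i$, and
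every $y$ obtained from $C(x)$ by at most $\delta m$ insertions and deletions,
the algorithm, given $i$ and the length $|y|$, makes at most $q$ queries to $y$
and outputs $x_i$ with probability at least $1/2+\eps$.
\end{definition}

In each lower bound we will use only words $y$ of one fixed length $m'$.
The decoder then gives polynomials $P_1,\ldots,P_n$ of degree at most $2q$,
bounded by~1, such that
\begin{equation}\label{eqdecode}
(-1)^{x_i}P_i(y)\geq2\eps
\end{equation}
for all $y\in\{\pm1\}^{m'}$ within $\delta m$ insertions and deletions of $C(x)$.

\subsection{Random access codes}

As in~\cite{kw}, our lower bounds end with the following result~\cite{nayak}.
We need it only for classical encodings.

\begin{theorem}[Nayak]\label{thnayak}
If $n$-bit strings are encoded in (possibly mixed) states of $\ell$ qubits, so
that any one bit can be recovered with probability at least $p\geq1/2$, then
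$\ell\geq(1-H(p))n$.
\end{theorem}

We obtain the encodings by sampling a term from a sum, as in Maurey's
empirical method.

\begin{lemma}\label{lemsample}
Let $c_a(x)$ and $\Lambda_{i,a}$, for $a\in[N]$, be complex numbers with
$\sum_a|c_a(x)|\leq S$ and $|\Lambda_{i,a}|\leq M$. Suppose that
$(-1)^{x_i}\,\mathrm{Re}\sum_ac_a(x)\Lambda_{i,a}\geq\eps$ for all $x\in\bits^n$
and $i\in[n]$. Then $n\leq6(SM/\eps)^2(\log N+4)$.
\end{lemma}

\begin{proof}
Write $c_a(x)=\sum_\zeta\zeta c_{a,\zeta}(x)$, where $\zeta$ ranges over the
fourth roots of unity and the $c_{a,\zeta}(x)\geq0$ have total at most $2S$.
Encode $x$ as $(a,\zeta)$ with probability $c_{a,\zeta}(x)/2S$, and as a blank
with the remaining probability. To guess $(-1)^{x_i}$, output a sign with mean
$\mathrm{Re}(\zeta\Lambda_{i,a})/M$, or with mean~0 on a blank.
This succeeds with probability at least $1/2+\eps/(4SM)$.
Apply Theorem~\ref{thnayak} and $1-H(1/2+u)\geq2u^2/\ln2$.
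\end{proof}

\section{Codes with One Quantum Query}

\subsection{Measuring the period of a square wave}

Fix integers $A,Q\geq2$ and let $b=A^{2Q}$. For $0\leq\sigma<Q$, let $z^\sigma$
be the infinite string that alternates between runs of $+1$ and runs of $-1$,
each of length $A^{2\sigma+1}$.

\begin{lemma}\label{lemwave}
There is a 1-query algorithm with the following property. If $u\in\{\pm1\}^b$
is obtained from a contiguous substring of $z^\sigma$ by at most $E$ insertions
and deletions, then on input $u$ it outputs $\sigma$ except with probability at
most $5E/b+3/A$.
\end{lemma}

\begin{proof}
For $0\leq j\leq Q$, cut the $b$ positions into consecutive {\em $j$-intervals\/}
of length $A^{2j}$. Let $\Pi_j$ be the orthogonal projector onto the vectors
that are constant on each $j$-interval. These subspaces are nested and
$\Pi_0=I$. The algorithm prepares $b^{-1/2}\sum_tu_t\ket{t}$ with one query.
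It measures with the projectors $\Pi_j-\Pi_{j+1}$ (output $j$) and $\Pi_Q$
(failure). Its error probability is
$$
\frac1b\left(\norm{u-\Pi_\sigma u}_2^2+\norm{\Pi_{\sigma+1}u}_2^2\right).
$$
We may assume $E\leq b$. Then the substring has length at most $2b$, and so at
most $2b/A^{2\sigma+1}$ sign changes. Define a vector $g$ that is constant on
each $\sigma$-interval. If the non-inserted symbols of $u$ in the interval
include both signs, $g$ is~0 there. Otherwise it is a sign agreeing with all of
them. Then
$$
\norm{u-\Pi_\sigma u}_2^2\leq\norm{u-g}_2^2\leq4E+2b/A.
$$
Next, $\norm{\Pi_{\sigma+1}u}_2^2\leq\sum_I|\sum_{t\in I}u_t|$, where $I$ ranges
over the $b/A^{2\sigma+2}$ many $(\sigma+1)$-intervals. Every contiguous
substring of $z^\sigma$ has sum at most $A^{2\sigma+1}$ in absolute value, and
each insertion or deletion changes one of the sums by~1.
Hence $\norm{\Pi_{\sigma+1}u}_2^2\leq b/A+E$.
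\end{proof}

\begin{theorem}\label{thupperone}
For every $n$ there is a $(1,1/50,1/6)$-insdel LQDC of length $2^{10\cdot2^n+1}$.
\end{theorem}

\begin{proof}
Take $A=32$ and $Q=2^n$. View $x$ as an integer and let $C(x)$ consist of the
first $m=2b$ symbols of $z^x$. The first $b$ symbols of the received word arise
from a prefix of $z^x$ by at most $b/25$ insertions and deletions.
Lemma~\ref{lemwave} recovers all of $x$ from them, with error probability at
most $1/5+3/32<1/3$.
\end{proof}

\subsection{Doubly exponential lower bound for one query}

\begin{theorem}\label{thlowerone}
Every $(1,\delta,\eps)$-insdel LQDC satisfies
$$
\log\log m\geq\Omega(\delta^2\eps^2n)-O(\log(1/\delta\eps)).
$$
This holds even if the decoder only has to tolerate deletions.
\end{theorem}

\begin{proof}
Define a function on the real line by $f(u)=C(x)_{\lfloor u\rfloor}$ for
$u\in[0,m)$ and $f(u)=0$ elsewhere. Let $\chi$ be the indicator of $[0,m)$.
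Pick $a$ uniformly from $[1,1+\delta/2]$, and let $\xi$ be the sum of two
independent uniform elements of $[0,\delta m/4]$. Put
$$
y_t=f(at+\xi)\qquad\mbox{for }0\leq t<m'=m-\lfloor\delta m\rfloor.
$$
The points $at+\xi$ lie in $[0,m)$ and are at least 1 apart, so $y$ is $C(x)$
with $\lfloor\delta m\rfloor$ symbols deleted.

Write $P_i(y)=B_{i,0}({\bf1},{\bf1})+B_{i,1}(y,{\bf1})+B_{i,2}(y,y)$, where the
three bilinear forms map $(g,g')$ to $g_0g'_0P_i(0)$, to $g'_0\partial_gP_i(0)$,
and to $\frac12\partial_g\partial_{g'}P_i(0)$. By Lemma~\ref{lempolar}, each is
bounded by $O(\norm{g}_\infty\norm{g'}_\infty)$.
Let $B$ be one of these forms, and let $(f_1,f_2)$ be the corresponding pair
$(\chi,\chi)$, $(f,\chi)$ or $(f,f)$. By Plancherel's theorem, the expectation
of that term of $P_i(y)$ is
\begin{equation}\label{eqintegral}
\iint\hat f_1(\theta)\hat f_2(s-\theta)\psi(s)\,\Psi(\theta,s)\,d\theta\,ds,
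\end{equation}
where $\psi(s)=\E[e(s\xi)]$ and
$$
\Psi(\theta,s)=\E_a\,B\big((e(a\theta t))_t,\ (e(a(s-\theta)t))_t\big)=O(1).
$$
Here $\Psi$ depends on $i$ but not on $x$, while the weight
$\hat f_1(\theta)\hat f_2(s-\theta)\psi(s)$ depends on $x$ but not on $i$.
We have $\norm{\hat f_1}_2^2=\norm{\hat f_2}_2^2=m$ and $\int|\psi|=4/(\delta m)$.
By Cauchy--Schwarz, the total absolute weight is at most $4/\delta$.

Let $Z=(C_0/\delta\eps)^2$ for a large constant $C_0$. We first discard three
regions. Since $|\psi(s)|=O((\delta ms)^{-2})$, the region $|s|>Z/m$ has weight
$O(1/(\delta^2Z))$. Since $|\hat f_1|\leq m$, the integral of $|\hat f_1|^2$
over $|\theta|<1/(Zm)$ is $O(m/Z)$. The same holds over $|\theta|>Z$, because
$|\hat f_1(\theta)|^2$ is $(\sin(\pi\theta)/\pi\theta)^2$ times a function of
period~1 and mean $m$. So these last two regions have weight $O(1/(\delta\sqrt Z))$.

Cut what remains into $O(Z^4\log(Zm))$ cells, in each of which $\theta$ varies
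by a factor at most $1+Z^{-2}$ and $s$ varies by at most $1/(Zm)$.
Consider two points $(\theta,s)$ and $(\kappa\theta,s')$ of a cell, with
$\kappa\geq1$. Passing from $\Psi(\theta,s)$ to $\Psi(\kappa\theta,\kappa s)$
replaces $a$ by $\kappa a$, and these two random variables are at total
variation distance $O(1/(\delta Z^2))$. Passing from there to
$\Psi(\kappa\theta,s')$ changes each entry of the second argument of $B$ by
$O(1/Z)$, since $|\kappa s-s'|\leq2/(Zm)$. Thus $\Psi$ varies by $O(1/Z)$ on
each cell.

We may therefore replace (\ref{eqintegral}) by the sum, over all cells, of the
weight of the cell times the value of $\Psi$ at a fixed point in it.
The total error for the three forms is $O(1/(\delta\sqrt Z))\leq\eps$.
By~(\ref{eqdecode}), Lemma~\ref{lemsample} applies with $S=12/\delta$, $M=O(1)$
and $N=O(Z^4\log(Zm))$.
\end{proof}

\section{Lower Bound for Codes with Several Quantum Queries}\label{seclower}

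\begin{theorem}\label{thmain}
Every $(q,\delta,\eps)$-insdel LQDC satisfies
$$
n\leq\frac1{\eps^2}\left(\frac{q\,(\log\log m+\log(1/\eps))}{\delta}\right)^{O(q)},
$$
with an absolute constant in the exponent. This holds even if the decoder only
has to tolerate insertions.
\end{theorem}

The adversary will insert uniformly random bits. Since the $P_i$ are
multilinear, we can write these bits as zeros. There are two steps:
\begin{enumerate}
\item Going up a binary tree, we pad each block of the codeword with a random
number of zeros on the left and a complementary number on the right.
We choose the amounts so that the cumulants of the result are, up to a tiny
error, a combination of a few fixed ``shapes'' with small total weight.
\item Sampling from this combination gives a short random access code for $x$.
\end{enumerate}
Throughout this section $d=2q$, $J=\lceil\log m\rceil$, and
$\Gamma=\lceil C_0Jd/(\delta\eps)\rceil$ for a sufficiently large absolute
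constant $C_0$. We set
$$
T=\Gamma^2,\quad\Omega=\Gamma^4,\quad\alpha=\frac1{10d\log\Gamma},\quad
\eta=\frac{\alpha}{10^5},\quad\gamma=\left(\frac{\alpha\eta}{48}\right)^2,\quad
\rho=\frac{\delta\gamma}{100}.
$$
These choices ensure that
\begin{equation}\label{eqparams}
\Gamma^{5d\alpha},\ \eta^{-\alpha},\ (4\pi\Omega)^\alpha\leq2,\qquad
\log(128\Omega)+2\leq1/\alpha,\qquad JTd/\Omega\leq\delta/100.
\end{equation}

\subsection{Cumulants and shapes}

For a finitely supported $f:\Z^k\rightarrow\C$, let
$\hat f(\theta)=\sum_tf(t)e(-\theta\cdot t)$ and let $\norm{f}=\int|\hat f|$ be
its {\em Wiener norm}. Note that $|f(t)|\leq\norm{f}$ for all $t$.
Frequencies are taken modulo~1, and for a single frequency, $|\theta|$ denotes
its distance to the nearest integer.

We work with polynomials in variables $\lambda_t$ ($t\in\Z$), discarding all
terms of degree above $d$. The norm of a homogeneous polynomial is the least
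$\norm{f}$ over all ways to write it as
$\sum f(t_1,\ldots,t_k)\lambda_{t_1}\cdots\lambda_{t_k}$; the symmetric $f$
attains this minimum. The norm of any polynomial is the sum of the norms of its
homogeneous parts. This norm is submultiplicative. It is also invariant under
the translation $K\mapsto K^\xi$ that replaces each $\lambda_t$ by
$\lambda_{t+\xi}$.

For a random string $Y$ over $\{-1,0,1\}$, extended by zeros to all of $\Z$,
define the polynomial
$$
K(Y)=\ln\E\exp\Big(\rho\sum_t\lambda_tY_t\Big),
$$
where $\ln$ and $\exp$ are formal power series. We want to approximate $K(Y)$
using few building blocks. The next lemma, proved in Appendix~\ref{appfourier},
lets us work with a grid of frequencies.

\begin{lemma}\label{lemgrid}
Let $L=2^{h+1}$, $N=4L$, and $\Theta_h=\{0,1/N,\ldots,(N-1)/N\}$.
There are finitely supported functions $U_{h,\theta}:\Z\rightarrow\C$ with
$\norm{U_{h,\theta}}\leq1$, such that every $f$ supported in $[0,L)$ satisfies
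\begin{equation}\label{eqexpand}
f(u)=\frac2N\sum_{\theta\in\Theta_h}\hat f(\theta)e(\theta t)U_{h,\theta}(u-t)
\qquad\mbox{for all integers $u$ and $0\leq t<L$}.
\end{equation}
Moreover, on every translate of $\Theta_h$, the average of $|\hat f|$ is at most
$2\norm{f}$ and the average of $|\hat f|^2$ equals $\norm{f}_2^2$.
\end{lemma}

Let $\beta_h=\Omega/2^h$. In a block of length $2^h$, the adversary will make
frequencies above $\beta_h$ negligible.

\begin{definition}
A {\em shape} $\sigma$ has a height, a degree, and for each $t\in\Z$ a
polynomial $\sigma[t]$. There is one shape of height~0. It has degree~1 and
$\sigma[t]=\lambda_t$. A shape of height $h\in[J]$ is a tuple
$\sigma=(h;\sigma_1,\ldots,\sigma_s;\theta_2,\ldots,\theta_s)$, where $s\geq2$,
the $\sigma_j$ are shapes of height less than $h$, and $\theta_j\in\Theta_h$
with $|\theta_j|\leq2\beta_h$. Its degree is the sum of the degrees of the
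$\sigma_j$, which must be at most $d$, and
$$
\sigma[t]=\sigma_1[t]\prod_{j=2}^s\sum_uU_{h,\theta_j}(u-t)\,\sigma_j[u].
$$
\end{definition}

A shape is specified by an ordered tree with fewer than $2d$ nodes, fewer than
$d$ heights, and fewer than $d$ frequencies with at most $33\Omega$ choices each.
So there are at most $(16\cdot J\cdot33\Omega)^d\leq\Gamma^{5d}$ shapes.

A {\em field\/} $X$ assigns a finitely supported function
$X_\sigma:\Z\rightarrow\C$ to each shape. We associate with it a polynomial, a
{\em profile}, a {\em weight}, and a {\em potential\/}:
$$
[X]=\sum_{\sigma,t}X_\sigma(t)\sigma[t],\qquad
\pi_X(\theta)=\sum_\sigma|\hat X_\sigma(\theta)|,\qquad
W(X)=\int\pi_X,\qquad
\Phi(X)=\sum_{\sigma,t}|X_\sigma(t)|^{1+\alpha}.
$$
The polynomial $\sum_tf(t)\sigma[t]$ has a coefficient function of the form
$f(t_1)\prod U(t_j-t_l)$, where the pairs $(j,l)$ are the edges of a spanning
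tree on its variables. After an invertible integer change of variables this is
a tensor product, so its Wiener norm is at most $\norm{f}$. Hence
\begin{equation}\label{eqweight}
\norm{[X]}\leq W(X).
\end{equation}
This argument does not use the restriction $|\theta_j|\leq2\beta_h$.

\subsection{The adversary}

We will approximate $K(Y)$ by a sum of two fields. The first, $F$, is controlled
by its potential. The second, $R$, has no component at frequency~0, which makes
it fade as we go up the tree. To measure this we use
$$
\mu_h(\theta)=\min\{1,(|\theta|/\beta_h)^\alpha\}.
$$

\begin{lemma}\label{lemadversary}
Let $0\leq h\leq J$ and $z\in\{-1,0,1\}^{2^h}$. There are an integer $c\geq0$,
a random string $Y$ obtained from $z$ by inserting exactly $c$ zeros, fields
$F,R$ supported on positions $[0,2^h+c)$ and on shapes of height at most $h$,
and a number $r\geq0$, such that
\begin{enumerate}
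\item[(a)] $\norm{K(Y)-[F+R]}\leq2^{3h-T}$;
\item[(b)] $W(F)+W(R)\leq\eta$;
\item[(c)] $\pi_R(\theta)\leq r\mu_h(\theta)$ for all $\theta$;
\item[(d)] $\pi_{F+R}(\theta)\leq2^{h+1-T}$ whenever $|\theta|>\beta_h$;
\item[(e)] $c+\frac4\gamma(\Phi(F)+r)\leq2^h(\delta/25+hTd/\Omega)$.
\end{enumerate}
\end{lemma}

By (\ref{eqparams}), the right-hand side of (e) is at most $2^h\delta/20$.

\medskip

\begin{proof}
We use induction on $h$. For $h=0$ take $Y=z$, $c=r=0$ and $R=0$, and give $F$
the single entry $\rho z_0$, so that $[F]=\rho z_0\lambda_0=K(Y)$.
Part (d) is vacuous, and (e) holds because $4\rho/\gamma=\delta/25$.

Now let $h\geq1$, $L=2^{h+1}$ and $N=4L$. Apply the induction hypothesis to the
two halves of $z$, with independent randomness. Concatenate the two strings,
translate the fields of the right half accordingly, and add the two sets of
fields and numbers. Call the results $Y',c',F',R',r'$, and let $X=F'+R'$.
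Here $K$ is additive by independence, and $\Phi$ is additive because the
supports are disjoint. With $k=\pi_{F'}+\pi_{R'}$, we have
\begin{equation}\label{eqinput}
\int k\leq2\eta,\qquad k\leq2\eta L,\qquad\pi_{R'}\leq r'\mu_{h-1},\qquad
\pi_X(\theta)\leq L2^{-T}\ \mbox{ for }|\theta|>2\beta_h.
\end{equation}
The second bound holds because $|\hat f|\leq L\norm{f}$ for $f$ supported in
$[0,L)$.

\medskip\noindent{\bf Step 1: choosing the shift.}
Let $w_0=\lceil d/\beta_h\rceil$. For $w\in\{1,2,4,\ldots\}$, let $p_w$ be the
distribution of a sum of $T+2$ independent variables, two uniform on
$\{0,\ldots,w-1\}$ and $T$ uniform on $\{0,\ldots,w_0-1\}$.
The Fourier transform of the uniform distribution on $w$ consecutive integers
has modulus at most $1/(2w|\theta|)$ and squared $L_2$-norm $1/w$. Therefore
\begin{equation}\label{eqshift}
|\hat p_w(\theta)|\leq(2w|\theta|)^{-2},\qquad
|\hat p_w(\theta)|\leq2^{-T}\ \mbox{ for }|\theta|\geq\beta_h/d,\qquad
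\norm{p_w}\leq1/w.
\end{equation}
Put $v_w=(1-|\hat p_w|^2)^{1/2}$ and define
$$
D_\sigma(w)^2=\int v_w^2|\hat F'_\sigma|^2
=\norm{F'_\sigma}_2^2-\norm{p_w*F'_\sigma}_2^2,\qquad
V(w)=\Big(\sum_\sigma D_\sigma(w)\Big)^2+\eta r'.
$$
The function $V(w)$ is bounded. It is also nondecreasing, since $p_{2w}$ is the
convolution of $p_w$ with another distribution. Choose the least $w$ such that
$V(w')\leq\gamma w'$ for all powers of two $w'\geq w$. From now on
$p,v,D_\sigma,V$ refer to this $w$. If $w>1$ then $V\geq V(w/2)>\gamma w/2$.
So in all cases
\begin{equation}\label{eqbalance}
V\leq\gamma w\qquad\mbox{and}\qquad2(w-1)\leq4V/\gamma.
\end{equation}
Let $\Delta=2(w-1)+T(w_0-1)$, which is at most $4V/\gamma+2^hTd/\Omega$.
Draw $\xi$ from $p$, independently of $Y'$, and set
$$
Y=0^\xi\,Y'\,0^{\Delta-\xi},\qquad c=c'+\Delta.
$$

\medskip\noindent{\bf Step 2: the potential pays for the shift.}
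Let $S_\sigma=\norm{F'_\sigma}$, and ignore shapes with $S_\sigma=0$.
The function $|a|^{1+\alpha}-\frac\alpha2S_\sigma^{\alpha-1}|a|^2$ is convex on
the complex disc $|a|\leq S_\sigma$, which contains all values of $F'_\sigma$.
By Jensen's inequality and then Cauchy--Schwarz,
$$
\Phi(F')-\Phi(p*F')\geq\frac\alpha2\sum_\sigma\frac{D_\sigma^2}{S_\sigma^{1-\alpha}}
\geq\frac\alpha2\cdot\frac{(\sum_\sigma D_\sigma)^2}{\sum_\sigma S_\sigma^{1-\alpha}}.
$$
Because there are few shapes, H\"older's inequality and (\ref{eqparams}) give
$\sum_\sigma S_\sigma^{1-\alpha}\leq\Gamma^{5d\alpha}(2\eta)^{1-\alpha}\leq8\eta$.
Also $1-2^{-\alpha}\geq\alpha/2$. Hence
$$
\big(\Phi(F')+r'\big)-\big(\Phi(p*F')+2^{-\alpha}r'\big)
\geq\frac{\alpha V}{16\eta}\geq6000V.
$$
Combining this with (e) for the two halves and the bound on $\Delta$, we get
\begin{equation}\label{eqbudget}
c+\frac4\gamma\Big(\Phi(p*F')+2^{-\alpha}r'+5000V\Big)
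\leq2^h(\delta/25+hTd/\Omega).
\end{equation}
In particular $c\leq2^h$. So for every value of $\xi$, the shifted fields are
supported in $[0,L)$, and Lemma~\ref{lemgrid} applies to them.

\medskip\noindent{\bf Step 3: the shift reduces the weight.}
Use $k^2\leq2\pi_{F'}^2+2r'\pi_{R'}$ and the triangle inequality in $L_2$.
For every power of two $w'$ this gives
\begin{equation}\label{eqenergy}
\int v_{w'}^2k^2\leq2\Big(\sum_\sigma D_\sigma(w')\Big)^2+4\eta r'\leq4V(w').
\end{equation}
By Lemma~\ref{lemgrid}, applied to $F'_\sigma$, $p*F'_\sigma$ and $R'_\sigma$,
the same reasoning works on any translate $\Theta$ of $\Theta_h$ at the cost of
a factor~2:
\begin{equation}\label{eqdiscrete}
\frac2N\sum_{\theta\in\Theta}k(\theta)\leq8\eta,\qquad
\frac2N\sum_{\theta\in\Theta}v(\theta)^2k(\theta)^2\leq16V.
\end{equation}
We claim that
\begin{equation}\label{eqsmooth}
W(p*F')+W(p*R')=\int|\hat p|\,k\leq\eta/4.
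\end{equation}
Where $|\theta|\geq\min\{4/w,\beta_h\}$ we have $|\hat p|\leq1/64$, so these
frequencies contribute at most $\eta/32$. Those with $|\theta|\leq1/(64L)$
contribute at most $\eta/16$, by~(\ref{eqinput}). Since $64L\beta_h=128\Omega$,
the rest are covered by at most $1/\alpha$ bands $2/w'\leq|\theta|<4/w'$, where
$w'\geq w$ is a power of two. Such a band has measure at most $4/w'$, and
$v_{w'}^2\geq1/2$ on it. By Cauchy--Schwarz, (\ref{eqenergy}) and the choice of
$w$, the integral of $k$ over the band is at most
$\sqrt{(4/w')\cdot8\gamma w'}\leq6\sqrt\gamma=\alpha\eta/8$.
Adding up proves~(\ref{eqsmooth}).

\medskip\noindent{\bf Step 4: the correlations created by the shift.}
We have $K(Y)=\mathcal{M}(K(Y'))$, where $\mathcal{M}(K)=\ln\E_\xi\exp(K^\xi)$.
Recall the expansion
$\mathcal{M}(K)=\sum_{s\geq1}\frac1{s!}\cum(K^\xi,\ldots,K^\xi)$, whose $s$th term
has $s$ arguments. Here the joint cumulant is the multilinear expression
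\begin{equation}\label{eqcum}
\cum(Z_1,\ldots,Z_s)=\sum_{\mathcal{P}}(-1)^{|\mathcal{P}|-1}(|\mathcal{P}|-1)!
\prod_{B\in\mathcal{P}}\E\prod_{j\in B}Z_j,
\end{equation}
summed over the partitions $\mathcal{P}$ of $[s]$. For $s\geq2$ it does not change
when the $Z_j$ are centered.

For $K=[X]$, the term $s=1$ is $[p*X]$. To represent the other terms, define a
field $G$ on the shapes $\sigma=(h;\sigma_1,\ldots,\sigma_s;\theta_2,\ldots,\theta_s)$
of height exactly $h$:
$$
G_\sigma(t)=\frac1{s!}\,
\cum\big(X_{\sigma_1}(t-\xi),\,e(\theta_2(t-\xi)),\ldots,e(\theta_s(t-\xi))\big)
\prod_{j=2}^s\frac2N\hat X_{\sigma_j}(\theta_j).
$$
It is supported in $[0,2^h+c)$. In the $s$th term of $\mathcal{M}([X])$, write the
first argument as $\sum X_{\sigma_1}(t-\xi)\sigma_1[t]$ and the $j$th as
$\sum X_{\sigma_j}(u-\xi)\sigma_j[u]$. Expand each $X_{\sigma_j}(u-\xi)$, $j\geq2$,
by~(\ref{eqexpand}) with this $t$. By multilinearity,
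\begin{equation}\label{eqnew}
\mathcal{M}([X])=[p*X]+[G]+\mbox{omitted terms},
\end{equation}
where the omitted terms are given by the same formulas as $[G]$, but have
$|\theta_j|>2\beta_h$ for some $j\geq2$.

Let $\kappa(\theta_1,\ldots,\theta_s)=
\frac1{s!}\cum(e(-\theta_1\xi),\ldots,e(-\theta_s\xi))$.
With $\theta_1=\theta-\theta_2-\cdots-\theta_s$, we have
\begin{equation}\label{eqGhat}
\hat G_\sigma(\theta)=\kappa(\theta_1,\ldots,\theta_s)\,
\hat X_{\sigma_1}(\theta_1)\prod_{j=2}^s\frac2N\hat X_{\sigma_j}(\theta_j).
\end{equation}
For $2\leq s\leq d$ we will use two bounds:
\begin{equation}\label{eqkappa}
|\kappa|\leq4^sv(\theta_1)v(\theta_2)\leq4^s,\qquad\qquad
|\kappa|\leq4^s2^{-T}\ \mbox{ if }|\theta|>\beta_h.
\end{equation}
To see these, note that the coefficients in (\ref{eqcum}) have total absolute
value at most $2^ss!$. After centering, $e(-\theta_j\xi)$ has modulus at most~2
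and standard deviation $v(\theta_j)$, which gives the first bound.
For the second we do not center. Every partition has a block $B$ with
$|\sum_{j\in B}\theta_j|\geq\beta_h/d$, and its factor in (\ref{eqcum}) is
$\hat p(\sum_{j\in B}\theta_j)$, to which (\ref{eqshift}) applies.

Now sum the absolute value of (\ref{eqGhat}) over $\sigma$, using $\pi_X\leq k$.
For fixed $\theta,\theta_3,\ldots,\theta_s$, as $\theta_2$ runs through
$\Theta_h$, the frequency $\theta_1$ runs through a translate of $\Theta_h$.
So Cauchy--Schwarz and (\ref{eqdiscrete}) give
$\frac2N\sum_{\theta_2}v(\theta_1)k(\theta_1)v(\theta_2)k(\theta_2)\leq16V$.
Each further $\theta_j$ contributes a factor $8\eta$. Thus for all $\theta$,
\begin{equation}\label{eqGsup}
\pi_G(\theta)\leq\sum_{s\geq2}4^s\cdot16V\cdot(8\eta)^{s-2}\leq512V.
\end{equation}
Similarly, (\ref{eqinput}), (\ref{eqdiscrete}) and (\ref{eqkappa}) give
\begin{equation}\label{eqGweight}
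W(G)\leq\sum_{s\geq2}4^s\cdot2\eta\cdot(8\eta)^{s-1}\leq512\eta^2,\qquad
\pi_G(\theta)\leq512\eta^2L2^{-T}\ \mbox{ for }|\theta|>\beta_h.
\end{equation}
Finally, by (\ref{eqweight}) and the last part of (\ref{eqinput}), the omitted
terms in (\ref{eqnew}) have norm at most
\begin{equation}\label{eqomit}
\sum_{s\geq2}4^s\cdot2\eta\cdot(s-1)\cdot2L2^{-T}\cdot(8\eta)^{s-2}\leq L2^{-T}.
\end{equation}

\medskip\noindent{\bf Step 5: the new fields.}
Let $\bar G_\sigma=\hat G_\sigma(0)\,p$, and define
$$
F=p*F'+\bar G,\qquad R=p*R'+(G-\bar G),\qquad r=2^{-\alpha}r'+2048V.
$$
These fields have the required support, and $F+R=p*X+G$.
By (\ref{eqGsup}), (\ref{eqshift}) and (\ref{eqbalance}), we have
$W(\bar G)\leq512V/w\leq512\gamma$. We check the five properties.

(a) Both $K(Y')$ and $[X]$ have norm at most $1/8$. On such polynomials the
power series of $\exp$ and $\ln$ show that $\mathcal{M}$ has Lipschitz constant
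at most $e^{1/8}/(2-e^{1/8})<2$. With (\ref{eqnew}) and (\ref{eqomit}), the new
error is at most $4\cdot2^{3(h-1)-T}+2^{h+1-T}\leq2^{3h-T}$.

(b) By (\ref{eqsmooth}) and (\ref{eqGweight}),
$W(F)+W(R)\leq\eta/4+512\eta^2+1024\gamma\leq\eta$.

(c) We have $|\hat p|\mu_{h-1}\leq2^{-\alpha}\mu_h$: for $|\theta|\leq\beta_h$ by
the definition of $\mu_h$, and otherwise by~(\ref{eqshift}).
Hence $\pi_{p*R'}\leq2^{-\alpha}r'\mu_h$. For any complex numbers $\zeta_\sigma$
of modulus~1, the Fourier transform of $\sum_\sigma\zeta_\sigma(G_\sigma-\bar G_\sigma)$
is a trigonometric polynomial of degree below $L$. It vanishes at~0 and is bounded
by $1024V$. By Bernstein's inequality its derivative is bounded by
$2\pi L\cdot1024V$. Maximizing over the $\zeta_\sigma$ and using (\ref{eqparams}),
$$
\pi_{G-\bar G}(\theta)\leq1024V\min\{1,2\pi L|\theta|\}
\leq1024V(4\pi\Omega)^\alpha\mu_h(\theta)\leq2048V\mu_h(\theta).
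$$

(d) For $|\theta|>\beta_h$, (\ref{eqinput}), (\ref{eqshift}) and (\ref{eqGweight})
give $\pi_{F+R}(\theta)\leq(2\eta+512\eta^2)L2^{-T}\leq L2^{-T}$.

(e) The fields $p*F'$ and $\bar G$ use different shapes, so their potentials add.
All entries of $\bar G$ have modulus at most~1, so
$\Phi(\bar G)\leq\pi_G(0)\leq512V$. Since $512+2048\leq5000$, the claim follows
from~(\ref{eqbudget}).
\end{proof}

\subsection{From the adversary to a random access code}

\noindent{\bf Proof of Theorem~\ref{thmain}.}
Extend $C(x)$ with zeros to length $2^J<2m$, and apply Lemma~\ref{lemadversary}
with $h=J$. Then $c\leq\delta m/10$, and all nonzero entries of $Y$ lie among its
first $m+c$ positions. Let $y=(Y_0,\ldots,Y_{m'-1})$ for
$m'=m+\lfloor\delta m\rfloor$. This is $C(x)$ with exactly $\lfloor\delta m\rfloor$
zeros inserted. Averaging (\ref{eqdecode}) over all ways to replace those zeros by
signs gives $(-1)^{x_i}\E P_i(y)\geq2\eps$.

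Define a linear functional on polynomials by
$\Lambda_i(Q)=\big(P_i(\rho^{-1}\partial/\partial\lambda)\,Q\big)(0)$.
Then $\E P_i(y)=\Lambda_i(\exp K(Y))$. On a product of $k$ linear forms with
coefficient vectors $g_1,\ldots,g_k$, the functional has value
$\rho^{-k}\partial_{g_1}\cdots\partial_{g_k}P_i(0)$, where only the coordinates
$0,\ldots,m'-1$ matter. Fourier inversion writes a homogeneous $Q$ as an integral
of such products, with characters as the $g_j$ and total weight $\norm{Q}$.
So by Lemma~\ref{lempolar},
$$
|\Lambda_i(Q)|\leq M\norm{Q}\qquad\mbox{for }
M=(6d^2/\rho)^d=(d\log\Gamma/\delta)^{O(d)}.
$$

Call $\sum_uU_{J,\theta}(u)\sigma[u]$ an {\em atom\/} if $\sigma$ is a shape,
$\theta\in\Theta_J$, and $|\theta|\leq\beta_J$. There are $\Gamma^{O(d)}$ atoms.
They have norm at most~1 and do not depend on $x$. Expand each component of $F+R$
by (\ref{eqexpand}) with $t=0$, and drop the frequencies above $\beta_J$.
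By (a), (b), (d) and Lemma~\ref{lemgrid}, $K(Y)$ is within $2^{3J+1-T}$ of a linear
combination of atoms whose coefficients have total absolute value at most $4\eta$.
Exponentiating, we find coefficients $c_a(x)$ such that
$$
\Big\|\exp K(Y)-\sum_ac_a(x)\,a\Big\|\leq2^{3J+2-T},\qquad
\sum_a|c_a(x)|\leq e^{4\eta}\leq2,
$$
where $a$ ranges over the $\Gamma^{O(d^2)}$ products of at most $d$ atoms.
Since $T=\Gamma^2$, we have $M2^{3J+2-T}\leq\eps$. Therefore
$(-1)^{x_i}\,\mathrm{Re}\sum_ac_a(x)\Lambda_i(a)\geq\eps$, and
Lemma~\ref{lemsample} gives
$$
n=O(M^2d^2\log\Gamma/\eps^2).
$$
The theorem follows because $d=2q$ and
$\log\Gamma=O(\log\log m+\log(q/\delta\eps))$. \hfill$\Box$

\bigskip\noindent
{\bf Remarks:}

{\bf (1)}
For constant $\delta$ and $\eps$, any code of length at most $2^{2^{polylog(n)}}$
needs $\Omega(\log n/\log\log n)$ quantum queries. For small $\delta$, polynomial
length is possible with $polylog(n)$ classical queries~\cite{op}. So from that
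length up to $2^{2^{polylog(n)}}$, the quantum saving in queries is at most
polynomial.

{\bf (2)}
The proof covers every decoder whose acceptance probability is a polynomial of
degree at most $2q$, and hence also adaptive classical decoders with a growing
number of queries. Our errors depend on the codeword, however, so the proof does
not cover the private-key setting of~\cite{bcglzz}.

{\bf (3)}
Theorem~\ref{thlowerone} uses only deletions and Theorem~\ref{thmain} uses only
insertions. We have not proved a bound for $q\geq2$ against deletions alone.

\section{Shorter Codes with Few Queries}\label{secupper}

The decoder of Theorem~\ref{thupperone} reads about $\log\log m$ bits with its
query, and these make up the whole message. We now show that with a constant
number of queries, the message length can be any fixed power of $\log\log m$.

\begin{theorem}\label{thupper}
There is an absolute constant $\delta>0$ such that, for every fixed $k\geq2$ and
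all sufficiently large $n$, there is an $(O(k^2\log k),\delta,1/6)$-insdel LQDC
with $\log\log m\leq n^{6H(1/k)}$.
\end{theorem}

As in~\cite{sz,op}, the codeword consists of blocks that carry their own numbers.
The decoder of~\cite{op} finds a block by binary search, which takes too many
queries for us. Instead we store the same table at many different scales. At most
scales the corruption is nearly an affine change of coordinates, and there an
interpolation search finishes in a constant number of steps.

Constants in $O(\cdot)$ below are absolute unless they carry a subscript,
and $o(1)$ refers to $n\rightarrow\infty$ with $k$ and $\delta$ fixed.

\subsection{The code}

The table is a multiplicity code~\cite{wy,ksy}; parameters of this kind go back
to~\cite{bik}. Let $\kappa=H(1/k)$ and $s=\lceil\log n\rceil$, and take a prime $p$
with $3k<p\leq6k$. Identify $[n]$ with a subset of $\bits^s$, and let $f$ be a
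multilinear polynomial over $\F_p$ with $f(i)=x_i$ for all $i$. For $a\in\F_p^s$,
let $S(a)$ list the coefficients of $f(a+Z)$ of degree at most $s/k$ in $Z$.
There are at most $2^{\kappa s}$ of these.

To find $x_i$, pick a uniform $v\in\F_p^s$ and look up $S(i+lv)$ for
$l=1,\ldots,3k$. The $l$th entry determines the univariate polynomial $f(i+tv)$
modulo $(t-l)^{\lfloor s/k\rfloor+1}$. This polynomial has degree at most $s$, so
any $k$ correct entries determine it. If at most $k$ entries are wrong, it is thus
the only such polynomial consistent with $2k$ of them, and we obtain $x_i$ at $t=0$.
Each address $i+lv$ is uniform. By Markov's inequality, it now suffices to retrieve
$S(a)$ for a {\em uniformly random\/} $a$, with error probability at most $1/9$,
using $O(k\log k)$ queries.

Let $N=p^s$, $P=\lceil n^\kappa\rceil$ and $K=P^4$, and identify $\F_p^s$ with
$\{0,\ldots,N-1\}$. The codeword has $N^{K+2}$ blocks, numbered from~0.
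The block with number $\sum_{j=0}^{K+1}a_jN^j$, written in base $N$, has the
{\em label}
$$
\big(a_0,\ldots,a_{K+1};\ S(a_1),\ldots,S(a_K)\big),
$$
a string of $\ell=O_k(n^{5\kappa})$ bits. We use the square waves of
Lemma~\ref{lemwave} with $Q=2^\ell$, $A=2\lceil1/\delta\rceil$ and $b=A^{2Q}$.
A block with label $\sigma$ consists of the first $B=Ab$ symbols of $z^\sigma$.
Write $L_j=BN^j$. Then $m=L_{K+2}$, and
$\log\log m\leq\ell+O_\delta(1)\leq n^{6\kappa}$ for large $n$.

\subsection{The decoder}

Fix $x$, a received word $y$, and an alignment of $y$ with $C(x)$. This is a
sequence of columns, each holding a matched pair of symbols, an inserted symbol, or
a deleted symbol. At most $\delta m$ columns are not matches. For a position $t$ of
$y$, let $\varphi(t)$ be the number of symbols of $C(x)$ in earlier columns. If $t$
is matched, then $\varphi(t)$ is its original position.

To {\em read at $t$} means to apply Lemma~\ref{lemwave} to $y_t,\ldots,y_{t+b-1}$,
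which takes one query. The read is {\em correct\/} if this window lies inside $y$,
position $t$ is matched, and the result is the label of the block containing
$\varphi(t)$. Let $\err(t)$ be the probability that it is not correct.
We write $\tilde\varphi(t)$ for the starting position in $C(x)$ of the block named
by the result. After a correct read, $|\tilde\varphi(t)-\varphi(t)|\leq B$.

Let $E(t)$ be the number of unmatched columns spanned by the window at $t$.
Then $\sum_tE(t)\leq b\delta m$. We have $\err(t)\leq5E(t)/b+3/A$, unless $t$ is
inserted, or is among the last $b$ positions of $y$, or $\varphi(t)$ is among the
last $2b$ positions of its block. It follows that
\begin{equation}\label{eqerr}
\sum_{0\leq t<|y|}\err(t)=O(\delta m).
\end{equation}
The next lemma is proved in Appendix~\ref{appgood}.

\begin{lemma}\label{lemgood}
All but an $O(\delta)+o(1)$ fraction of the pairs
$(j,u^*)\in[K]\times\{0,\ldots,m-1\}$ are {\em good}, in the following sense.
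Position $u^*$ is matched to a position $t^*$ at distance more than $6L_{j+1}$ from
both ends of $y$, and:
\begin{enumerate}
\item For every integer $0\leq D\leq6L_{j+1}$, the average of $\err$ on
$[t^*-D,t^*+D]$ is at most $1/8$.
\item There is a slope $\nu\in[1/2,2]$ such that, whenever $|t-t^*|\leq6L_{j+1}$,
$$
|\varphi(t)-u^*-\nu(t-t^*)|=O\big((|t-t^*|+L_j)/P\big).
$$
\end{enumerate}
\end{lemma}

\noindent{\bf Proof of Theorem~\ref{thupper}.}
We retrieve $S(a)$ as follows. Here $C_1$ is a large absolute constant, and any
undefined quantity is given an arbitrary value.
\begin{enumerate}
\item Pick $j\in[K]$ and a position $t_0$ of $y$ uniformly. Read at $t_0$ and at
$t_1=t_0+L_{j+1}$. Put $\tilde\nu=(\tilde\varphi(t_1)-\tilde\varphi(t_0))/L_{j+1}$.
\item Consider the blocks with $a_j=a$ whose digits $a_{j+1},\ldots,a_{K+1}$ are
those read at $t_0$. They form an interval $I$ of $L_j$ positions of $C(x)$.
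Pick a target $u^*$ uniformly from the middle half of $I$.
\item Start with $t=t_0$ and $D=3L_{j+1}$. While $D>L_j/100$, do the following.
Read at $O(\log k)$ independent uniform positions $t'\in[t-D,t+D]$. Replace $t$ by
the rounded median of the estimates $t'+(u^*-\tilde\varphi(t'))/\tilde\nu$, and
replace $D$ by $\lceil C_1(D+L_j)/P\rceil$.
\item Read at $O(\log k)$ independent uniform positions in $[t-D,t+D]$, and output
the most frequent value of the entry $S(a_j)$ in the resulting labels.
\end{enumerate}
Each iteration of step~3 shrinks $D$ by a factor $\Omega(P)$. Since
$\kappa\geq(\log k)/k$, there are $O(\log N/\log P)=O(k)$ iterations.
So the retrieval takes $O(k\log k)$ queries.

By (\ref{eqerr}), both reads of step~1 are correct except with probability
$O(\delta)+o(1)$. Given $j$, the probability that the first read is correct and
$u^*$ equals a particular position is at most
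$$
\frac{L_{j+1}}{|y|}\cdot\frac1N\cdot\frac2{L_j}\leq\frac4m.
$$
The three factors come from the choices of $t_0$, of $a$, and of $u^*$ within $I$.
By Lemma~\ref{lemgood}, except with probability $O(\delta)+o(1)$, both reads are
correct and $(j,u^*)$ is good. Assume this from now on.

We have $|\varphi(t_0)-u^*|\leq L_{j+1}$. Since $\varphi$ is nondecreasing,
property~2 implies $|t_0-t^*|\leq3L_{j+1}$. Applying property~2 at $t_0$ and $t_1$,
and using $B\leq L_j/P$, gives $|\tilde\nu-\nu|=O(1/P)$.

Suppose $|t-t^*|\leq D$ at the start of an iteration, as is true for the first one.
Then $[t-D,t+D]\subseteq[t^*-2D,t^*+2D]$, so by property~1 each read is correct with
probability at least $3/4$. By property~2, a correct read gives an estimate within
$O((D+L_j)/P)$ of $t^*$. So if most reads are correct and $C_1$ is large enough,
$|t-t^*|\leq D$ holds again after the update. In step~4 every position read has
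$|\varphi(t')-u^*|\leq4D+o(L_j)<L_j/4$. Hence $\varphi(t')\in I$, and every correct
read returns $S(a)$.

By the Chernoff bound and a union bound, $O(\log k)$ reads per round suffice to have
a correct majority in all $O(k)$ rounds, except with probability $1/20$.
The total error probability is $1/20+O(\delta)+o(1)$, which is below $1/9$ for a
small enough absolute constant $\delta$. \hfill$\Box$

\bigskip

In terms of the number $q$ of queries, Theorem~\ref{thupper} gives
$\log\log m\leq n^{O((\log q)^{3/2}/\sqrt q)}$, while Theorem~\ref{thmain} gives
$\log\log m\geq n^{\Omega(1/q)}$, both for constant $q$ and large $n$.
We do not know where between these two the optimal exponent lies.

\begin{thebibliography}{99}

\bibitem{bbcmw} R.~Beals, H.~Buhrman, R.~Cleve, M.~Mosca, and R.~de Wolf.
Quantum lower bounds by polynomials. {\em Journal of the ACM}, 48(4), 2001.

\bibitem{bik} A.~Beimel, Y.~Ishai, and E.~Kushilevitz.
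General constructions for information-theoretic private information retrieval.
{\em Journal of Computer and System Sciences}, 71(2), 2005.

\bibitem{bbgkz} A.~Block, J.~Blocki, E.~Grigorescu, S.~Kulkarni, and M.~Zhu.
Locally decodable/correctable codes for insertions and deletions.
arXiv:2010.11989, 2020.

\bibitem{bcglzz} J.~Blocki, K.~Cheng, E.~Grigorescu, X.~Li, Y.~Zheng, and M.~Zhu.
Exponential lower bounds for locally decodable and correctable codes for insertions
and deletions. In {\em Proc.\ FOCS}, 2021. arXiv:2111.01060.

\bibitem{bw} J.~Bri\"et and R.~de Wolf.
Locally decodable quantum codes. arXiv:0806.2101, 2008.

\bibitem{bm} B.~Bukh and J.~Ma.
Longest common subsequences in sets of words.
{\em SIAM Journal on Discrete Mathematics}, 28(4), 2014.

\bibitem{dorronsoro} J.~R.~Dorronsoro.
A characterization of potential spaces. {\em Proceedings of the AMS}, 95, 1985.

\bibitem{gupta} M.~Gupta.
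Constant query local decoding against deletions is impossible.
arXiv:2311.08399, 2023.

\bibitem{ghs} V.~Guruswami, B.~Haeupler, and A.~Shahrasbi.
Optimally resilient codes for list-decoding from insertions and deletions.
In {\em Proc.\ STOC}, 2020.

\bibitem{kt} J.~Katz and L.~Trevisan.
On the efficiency of local decoding procedures for error-correcting codes.
In {\em Proc.\ STOC}, 2000.

\bibitem{kw} I.~Kerenidis and R.~de Wolf.
Exponential lower bound for 2-query locally decodable codes via a quantum argument.
In {\em Proc.\ STOC}, 2003. quant-ph/0208062.

\bibitem{ksy} S.~Kopparty, S.~Saraf, and S.~Yekhanin.
High-rate codes with sublinear-time decoding. {\em Journal of the ACM}, 61(5), 2014.

\bibitem{lty} J.~Leahy, D.~Touchette, and P.~Yao.
Quantum insertion-deletion channels. arXiv:1901.00984, 2019.

\bibitem{nayak} A.~Nayak.
Optimal lower bounds for quantum automata and random access codes.
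In {\em Proc.\ FOCS}, 1999.

\bibitem{op} R.~Ostrovsky and A.~Paskin-Cherniavsky.
Locally decodable codes for edit distance. In {\em Proc.\ ICITS}, 2015.

\bibitem{sz} L.~Schulman and D.~Zuckerman.
Asymptotically good codes correcting insertions, deletions, and transpositions.
{\em IEEE Transactions on Information Theory}, 45(7), 1999.

\bibitem{wy} D.~Woodruff and S.~Yekhanin.
A geometric approach to information-theoretic private information retrieval.
In {\em Proc.\ CCC}, 2005.

\end{thebibliography}

\appendix

\section{Expansion on a Grid of Frequencies}\label{appfourier}

We prove Lemma~\ref{lemgrid} with the trapezoid of de la Vall\'ee Poussin.
Let $D=\frac1L{\bf1}_{[0,L)}*{\bf1}_{(-2L,L)}$, where the intervals consist of
integers. Then $D(u)=1$ for $|u|<L$ and $D(u)=0$ for $|u|\geq2L$.

If $g$ is supported on at most $N$ consecutive integers, then Parseval's identity on
$\Z_N$ shows that $|\hat g|^2$ has average $\norm{g}_2^2$ on every translate of
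$\Theta_h$. This proves the last claim of the lemma. Applying it to the two
indicators and using Cauchy--Schwarz, $|\hat D|$ has average at most
$\sqrt{L\cdot3L}/L<2$ on every translate. In particular $\norm{D}\leq2$.
If $f$ is supported in $[0,L)$ then $f=fD$, so $\hat f=\hat f*\hat D$.
Hence $|\hat f|$ has average at most $2\norm{f}$ on every translate.

Finally, put $U_{h,\theta}(u)=D(u)e(\theta u)/2$, so that $\norm{U_{h,\theta}}\leq1$.
The right-hand side of (\ref{eqexpand}) equals
$$
D(u-t)\sum_{u'\equiv u\ (\mathrm{mod}\ N)}f(u').
$$
A nonzero term has $|u-t|<2L$ and $|u'-t|<L$, which forces $u'=u$.
And if $f(u)\neq0$, then $D(u-t)=1$. So the expression equals $f(u)$.

\section{Most Targets Are Good}\label{appgood}

Here we prove Lemma~\ref{lemgood}. At most $\delta m$ positions $u^*$ are unmatched.
Since $L_{j+1}\leq m/N$, only $o(m)$ positions are matched too close to an end of $y$.
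By (\ref{eqerr}) and the weak-type Hardy--Littlewood maximal inequality on $\Z$,
property~1 fails for $O(\delta m)$ of the others.

Property~2 is an instance of the familiar principle that a Lipschitz function is
nearly affine at most locations and scales (see~\cite{dorronsoro}).
We give a direct proof. Number the columns of the alignment from~0.
For $\tau\in\Z$, let $G_y(\tau)$ and $G_C(\tau)$ count the symbols of $y$ and of
$C(x)$, respectively, in the columns before $\tau$. Let $G$ be either of these
functions, and let $g(\tau)=G(\tau+1)-G(\tau)\in\bits$. Then $\norm{g}_2^2\leq2m$.
For an integer $L\neq0$ put
$$
A_L(\tau)=\frac{G(\tau+L)-G(\tau)}{L}.
$$
This is a moving average of $g$. Its Fourier multiplier is $1+O(|L||\theta|)$, and is
also $O(1/(|L||\theta|))$. So for $L_{j-1}\leq|L|\leq L_{j+2}$,
$$
\norm{A_L-A_{L_j}}_2^2=O\left(\int|\hat g|^2\omega_j^2\right),\qquad\mbox{where }
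\omega_j(\theta)=\min\left\{1,\ L_{j+2}|\theta|,\ \frac1{L_{j-1}|\theta|}\right\}.
$$
The $L_j$ grow geometrically, so $\sum_j\omega_j(\theta)^2=O(1)$ for every $\theta$.
Hence the right-hand side is $O(m/K)$ on average over $j\in[K]$.

For each $j$, choose $O(P\log N)$ values of $L$ in the above range, such that every
other value is within a factor $1+1/P$ of a chosen one of the same sign. Changing $L$
by such a factor changes $A_L(\tau)$ by $O(1/P)$. By Chebyshev's inequality and a
union bound, the number of $\tau$ with $|A_L(\tau)-A_{L_j}(\tau)|>1/P$ for some
chosen $L$ is $O(mP^3\log N/K)=o(m)$, on average over $j$. Every other $\tau$ satisfies
\begin{equation}\label{eqaffine}
|G(\tau+L)-G(\tau)-A_{L_j}(\tau)L|=O\big((|L|+L_j)/P\big)
\qquad\mbox{for all }|L|\leq L_{j+2}.
\end{equation}
For $|L|<L_{j-1}$ this is automatic, because $L_{j-1}\leq L_j/P$.
Moreover, $g$ vanishes on at most $\delta m$ columns. So by Markov's inequality,
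$A_{L_j}(\tau)\geq1/2$ for all but $2\delta m+L_j$ columns $\tau$.

Now suppose that the column $\tau$ holding $u^*$ and $t^*$ avoids these exceptions
for both $G_y$ and $G_C$. Let $\nu_y,\nu_C\in[1/2,1]$ be the two values of
$A_{L_j}(\tau)$. Consider a position $t$ with $|t-t^*|\leq6L_{j+1}$, and let
$\tau+L$ be its column. Then
$$
t-t^*=G_y(\tau+L)-G_y(\tau),\qquad\varphi(t)-u^*=G_C(\tau+L)-G_C(\tau).
$$
Since $G_y$ is nondecreasing, (\ref{eqaffine}) at $\pm L_{j+2}$ shows that
$|L|<L_{j+2}$. Then (\ref{eqaffine}) at $L$ shows that $|L|=O(|t-t^*|+L_j)$.
Applying (\ref{eqaffine}) to both functions and eliminating $L$ gives property~2
with $\nu=\nu_C/\nu_y$.

\end{document}
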